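# Testing the Conditions that Guarantee Optimal Policies Is Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Direct Preference Process has an optimal policy whenever its preferences form a total, consistent preorder, whether or not a reward expresses them. We ask how hard it is to check this condition against a finite set of comparisons. For rewards, the check is a linear program. We prove that for total consistent preorders it is $\exists\mathbb R$-complete, and hence exactly as hard as deciding whether a system of polynomial equations has a real solution. Hardness holds for strict comparisons over batches of at most three prompts, while the case of two prompts is solvable in polynomial time. The cause is a universality theorem: finitely many rational comparisons can confine a labeler's trade-offs to any compact set of positive vectors defined by non-strict integer polynomial inequalities. In particular, they can force the optimal action to switch at any prescribed algebraic probability.

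## 1 Introduction

Most of the theory of learning from preferential feedback assumes that a reward function generates the preferences. Colaço Carr, Panangaden and Precup (2023) observed that this assumption is unrealistic and hard to verify, and showed that a weaker one yields optimal policies. It suffices that the preferences be total, transitive and *consistent*: mixing two distributions with a common third one may turn a strict preference into indifference, but may not reverse it.

A learner sees only finitely many comparisons. Before relying on the weaker assumption, it should know whether those comparisons are compatible with it, and which decisions they determine. For rewards, linear programming answers both questions. Since consistency mentions only mixtures, one might expect a similar answer.

We show that finite data and consistency together can express multiplication. Consistency lets each small group of outcomes have its own utility scale. Overlapping groups must agree on ratios, but need not agree on a unit. Passing ratios around loops of such groups produces arbitrary polynomial constraints.

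**Contributions**

- We prove that deciding whether a total consistent preorder fits a dataset is $\exists\mathbb R$-complete. Adding interpolation makes the problem NP-complete, and dropping totality puts it in P (Section 4).
- We give a necessary and sufficient condition for a fit, using one square matrix per strict comparison (Section 5).
- We prove the universality theorem and locate the threshold between two and three prompts. We deduce that explaining a policy is $\exists\mathbb R$-complete and that certifying an optimal action is $\forall\mathbb R$-complete (Section 6).

## 2 Related Work

**Axioms for goals.** Bowling et al. (2023) characterize the goals that scalar rewards express. Shakerinava et al. (2025), building on Hausner (1954), treat lexicographic rewards. Both keep the full independence axiom. The closest work is Colaço Carr et al. (2023), who keep one direction of it. They take the whole preference relation as given and do not consider testing it.

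**Fitting preferences to data.** Linear tests are classical for concave utility (Afriat, 1967), expected utility (Fishburn, 1975) and rewards (Ng and Russell, 2000; Abel et al., 2021). Testing separability is NP-hard (Echenique, 2014), and a recent test of probabilistic sophistication is NP-complete (arXiv:2612.26473, Theorem 7). We know of no earlier complexity classification for total consistent preorders.

**Techniques.** Our universality theorem follows the tradition of Mnëv (1988). We reduce from a problem of Abrahamsen et al. (2018), who also split equations into pairs of inequality gadgets and force algebraic numbers. Our doubling of prompts into two outcomes is modeled on the Lawrence construction for polytopes (Ziegler, 1995). Consistent preorders correspond to ordered barycentric algebras (Keimel and Plotkin, 2017). Lemma 9 is an ordered form of the known fact that mixtures cancel at interior points (see Sokolova and Woracek, 2015). Lemma 6 is standard lexicographic separation (see Martínez-Legaz and Singer, 1988). We prove both lemmas in the form we need.

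## 3 Background

Let $X$ be a finite set of outcomes, $\mathrm{Dist}(X)$ the set of distributions on it, and $\delta(x)$ the point mass at $x$. The strict and symmetric parts of a preorder $\preceq$ are written $\prec$ and $\sim$.

**Definition 1.** A preorder on $\mathrm{Dist}(X)$

- is **consistent** if $A\preceq B$ implies $\alpha A+(1-\alpha)C\preceq\alpha B+(1-\alpha)C$ for all $C$ and all $\alpha\in(0,1)$;
- is **convex** if, for each such $C$ and $\alpha$, these two comparisons are equivalent;
- satisfies **interpolation** if $A\preceq B\preceq C$ implies $B\sim\alpha A+(1-\alpha)C$ for some $\alpha\in[0,1]$.

A reward $r\in\mathbb R^X$ **expresses** $\preceq$ if $A\preceq B\iff r\cdot A\le r\cdot B$.

We compare non-negative vectors of equal positive mass by normalizing them. Two applications of consistency show that comparisons can be added:

$$a\preceq b\ \text{ and }\ a'\preceq b'\quad\Longrightarrow\quad a+a'\preceq b+b'.\tag{1}$$

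Hence, for a total consistent preorder,

$$\text{every mixture of }A_1,\dots,A_k\text{ lies between the worst and the best of them.}\tag{2}$$

### 3.1 Direct Preference Processes

A Direct Preference Process consists of finite sets of observations and actions, a finite horizon, an environment, and a relation on distributions over trajectories. If this relation is a total consistent preorder on distributions over attainable trajectories, then a deterministic optimal policy exists (Colaço Carr et al., 2023, Theorem 15). This hypothesis is their Assumption 1. To test it, take $X$ to be the set of attainable trajectories, which can have any finite size.

Our results about policies need only *one-step environments*. The agent sees an initial observation, takes an action and receives a final observation. The goal is a total consistent preorder on distributions of the final observation, which induces one on distributions of trajectories. An action is *optimal* at an initial observation if its distribution is weakly preferred to that of every other action.

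### 3.2 Real Feasibility

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the ordered field $\mathbb R$. Their complements form $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988). We use the following two results.

**ETR-INV** (Abrahamsen et al., 2018, Theorem 7). It is $\exists\mathbb R$-complete to decide whether a list of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Motzkin's theorem** (Schrijver, 1986, Corollary 7.1k). A real system $Ez\le e$, $Fz<f$ has no solution if and only if there are $y,y'\ge0$ such that $y^\top E+y'^\top F=0$, $\;y^\top e+y'^\top f\le0$, and either $y'\ne0$ or $y^\top e<0$.

## 4 The Fitting Problem

**Definition 2.** A **dataset** consists of a finite set $X$ and a finite list of comparisons, each of the form $A\preceq B$ or $A\prec B$, between distributions with rational entries. A preorder **fits** the dataset if it satisfies every comparison. A **consistent fit** is a total consistent preorder that fits.

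**Theorem 3.** Deciding whether a dataset has a consistent fit is $\exists\mathbb R$-complete.

The upper bound is Corollary 7, and the lower bound is part of Theorem 15.

### 4.1 Neighboring Axioms

Nearby sets of axioms behave differently.

**Proposition 4.** Deciding whether a dataset is fitted by a preorder with the listed properties has the following complexity.

| | Properties | Complexity |
|---|---|---|
| i. | total and convex, with or without interpolation | in P |
| ii. | consistent, not necessarily total | in P |
| iii. | total and consistent, with interpolation | NP-complete |

Part (i) is classical, and part (ii) is an application of an algorithm of Fraca and Haddad (2015). All three parts are proved in Appendix A.1.

## 5 Conditions for a Consistent Fit

A consistent preorder can behave differently on each of the exponentially many faces of $\mathrm{Dist}(X)$. This raises our first question.

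***Q1:*** *When a consistent fit exists, is there one with a short description?*

Let $n=|X|$. Write $v>_{\rm lex}0$ if $v\neq0$ and its first non-zero entry is positive. For a real $n\times n$ matrix $M$, define $A\preceq_M B$ to mean

$$M(A+c)>_{\rm lex}0\ \Longrightarrow\ M(B+c)>_{\rm lex}0\qquad\text{for every }c\in[0,\infty)^X.$$

This relation is a preorder. It is consistent, because $\alpha A+(1-\alpha)C+c=\alpha(A+c')$ for a vector $c'\ge0$ that does not depend on $A$.

**Theorem 5.** Let $A_1\prec B_1,\dots,A_s\prec B_s$ be the strict comparisons of a dataset. A consistent fit exists if and only if there are real $n\times n$ matrices $M_1,\dots,M_s$ such that:

- (C1) $M_iB_i>_{\rm lex}0$ and $M_iA_i\not>_{\rm lex}0$ for each $i$;
- (C2) $A\preceq_{M_i}B$ for each $i$ and each comparison $A\preceq B$ or $A\prec B$ in the dataset;
- (C3) there are no distributions $A,B$ and indices $i,j$ with $A\not\preceq_{M_i}B$ and $B\not\preceq_{M_j}A$.

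The matrices come from the following lemma, proved in Appendix A.2.

**Lemma 6.** If $U\subseteq\mathrm{Dist}(X)$ and its complement are both non-empty and convex, then $U=\{A\in\mathrm{Dist}(X):MA>_{\rm lex}0\}$ for some $n\times n$ matrix $M$.

**Proof (of Theorem 5).** Given the matrices, let $\preceq$ be the intersection of the relations $\preceq_{M_i}$, or universal indifference if $s=0$. It is a consistent preorder, and it is total by (C3). By (C2) it satisfies every comparison weakly. Taking $c=0$, (C1) gives $B_i\not\preceq A_i$. So it is a consistent fit.

Conversely, let $\preceq$ be a consistent fit. By (2), the set $U_i=\{D:B_i\preceq D\}$ and its complement are convex. They contain $B_i$ and $A_i$ respectively, so Lemma 6 gives a matrix $M_i$ satisfying (C1).

If $A\preceq B$, then $A+c\preceq B+c$ for all $c\ge0$. Since $U_i$ is upward closed, $A\preceq_{M_i}B$. Thus every $\preceq_{M_i}$ contains $\preceq$. This gives (C2), and (C3) follows because $\preceq$ is total. ∎

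**Corollary 7.** Deciding whether a dataset has a consistent fit is in $\exists\mathbb R$.

**Proof.** Quantify existentially over the entries of the matrices. Condition (C1) is quantifier-free.

Each of the statements $v>_{\rm lex}0$ and $v\not>_{\rm lex}0$ is a disjunction of at most $n+1$ linear systems. So a violation of (C2) is a solution of one of polynomially many linear systems in an unknown $c$. Likewise, a violation of (C3) is a solution of one of at most $s^2(n+1)^4$ linear systems in unknowns $A,B,c,c'$.

The coefficients of these systems are affine functions of the matrix entries. By Motzkin's theorem, the infeasibility of each system is an existential formula of polynomial size in those entries. Take the conjunction of these formulas and (C1). ∎

## 6 What Finite Data Can Force

The formula in Corollary 7 is quadratic, since it multiplies matrix entries by Motzkin multipliers. To see whether this can be avoided, we ask a second question.

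***Q2:*** *Which constraints on a labeler's trade-offs can follow from finitely many comparisons?*

Let $I$ be a finite set of *prompts* and let $X=I\times\{0,1\}$. The outcome $(i,1)$ is a success on prompt $i$, and $(i,0)$ is a failure. A *batch* is a non-empty set $J\subseteq I$. For $p\in[0,1]^J$, the distribution $D_J(p)$ draws $i$ uniformly from $J$ and succeeds with probability $p_i$. A scalar argument denotes a constant vector, and $D_{ab}(p_a,p_b)$ denotes the case $J=\{a,b\}$.

**Definition 8.** A **$k$-prompt dataset** consists of strict comparisons of the form $D_J(p)\prec D_J(q)$, each with $|J|\le k$.

Given a preorder, a **weight vector** for $J$ is a non-zero $w\in\mathbb R^J$ such that, for all $p$ and $q$,

$$D_J(p)\preceq D_J(q)\ \Longrightarrow\ w\cdot p\le w\cdot q.$$

For disjoint non-empty $P,Q\subseteq I$, the **trade** $P\rhd Q$ is the comparison $D_{P\cup Q}(\mathbf 1_Q)\prec D_{P\cup Q}(\mathbf 1_P)$. Its **support** is $P\cup Q$.

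A trade says that, within its support, succeeding only on $P$ is better than succeeding only on $Q$.

### 6.1 Exchange Rates

We first extract weights from an arbitrary total consistent preorder, with no continuity assumption.

**Lemma 9.** Let $\preceq$ be a total consistent preorder on the distributions over any finite set, and let $Z$ be a non-empty convex set of distributions. Either all points in the relative interior of $Z$ are equivalent, or there is a non-constant affine function $u$ on $Z$ such that $A\preceq B$ implies $u(A)\le u(B)$ for all $A,B\in Z$.

**Proof.** Let $V$ be the linear space parallel to the affine hull of $Z$, and put

$$\Gamma=\{t(B-A):t\ge0,\ A,B\in Z,\ A\preceq B\}.$$

By (1), $\Gamma$ is a convex cone. If $\Gamma\ne V$, some non-zero linear functional on $V$ is non-negative on $\Gamma$, and this gives $u$.

Suppose that $\Gamma=V$, and let $D\neq D'$ be relative interior points. Write $D'-D=t(B-A)$ with $t>0$ and $A\preceq B$ in $Z$. The segment $[D,D']$ is a compact subset of the relative interior. So for a large integer $N$ and $\varepsilon=t/N<1$, each point $E$ of the segment satisfies $(E-\varepsilon A)/(1-\varepsilon)\in Z$.

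Mixing $A\preceq B$ with this distribution gives $E\preceq E+\varepsilon(B-A)$. Chaining $N$ such steps gives $D\preceq D'$. By symmetry, $D\sim D'$. ∎

**Lemma 10.** Let $\preceq$ be a total consistent preorder and $J$ a batch.

i. If $D_J(1/3)\prec D_J(2/3)$, then $J$ has a weight vector.

ii. A weight vector for $J$ is unique up to a positive factor.

iii. The restriction of a weight vector to a smaller batch is either zero or a weight vector for that batch.

**Proof.** For (i), apply Lemma 9 to the cube $D_J([0,1]^J)$ and take the linear part of $u\circ D_J$.

For (ii), if weight vectors $w,w'$ are not positive multiples of each other, there are $p,q$ with $w\cdot(q-p)>0>w'\cdot(q-p)$. Then $D_J(p)$ and $D_J(q)$ are incomparable, contradicting totality.

For (iii), mix a comparison on $J'\subsetneq J$ with $D_{J\setminus J'}(1/2)$, giving the latter probability $1-|J'|/|J|$. The result is a comparison on $J$ whose two sides agree outside $J'$. ∎

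If $\{a,b\}$ has a weight vector $w$ with positive entries, we call $\kappa(a,b)=w_a/w_b$ the **exchange rate** of the pair. By Lemma 10, it can be read from any batch that contains $a,b$ and has positive weights. The next lemma shows that overlapping batches need agree on nothing more.

**Lemma 11 (Gluing).** Let $\mathcal J$ be a family of batches with vectors $w^J\in(0,\infty)^J$, and let $\mathcal T$ be a set of trades. Suppose that:

- (G1) the ratio $w^J_a/w^J_b$ is the same for all $J\in\mathcal J$ containing $a$ and $b$;
- (G2) each trade $P\rhd Q$ is supported in some $J\in\mathcal J$ with $\sum_{i\in P}w^J_i\ge\sum_{i\in Q}w^J_i$;
- (G3) the supports of distinct trades share at most one prompt.

Then there is a total consistent preorder that satisfies every trade and such that, for every batch $J'\subseteq J\in\mathcal J$,

$$\sum_{i\in J'}w_i^J(q_i-p_i)>0\ \Longrightarrow\ D_{J'}(p)\prec D_{J'}(q).\tag{3}$$

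If $\mathcal T$ is empty, a zero sum in (3) gives indifference.

**Proof.** For each batch $S$ define two vectors in $\mathbb R^S$.

- If $S\subseteq J\in\mathcal J$, let $v^S$ be the restriction of $w^J$, scaled to sum to one. By (G1) this does not depend on $J$. If there is no such $J$, let $v^S=0$.
- If $|S|\ge2$ and $S$ lies in the support of a trade $P\rhd Q$, let $\tau^S$ be the restriction of $\mathbf 1_P-\mathbf 1_Q$. By (G3) this trade is unique. Otherwise let $\tau^S=0$.

For a distribution $A$, let $m_A\in\mathbb R^I$ be its marginal on prompts, let $S$ be the support of $m_A$, and let $s_A(i)=A(i,1)$. Fix an order on $I$, and compare distributions lexicographically by

$$\big(m_A,\ v^S\cdot s_A,\ \tau^S\cdot s_A\big).$$

This is a total preorder, and it satisfies (3) and the final claim. For a trade, the two sides have the same marginal. The second component weakly favors $P$ by (G2), and the third strictly favors $P$. So every trade holds.

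To check consistency, let $A\preceq B$, and put $A'=\alpha A+(1-\alpha)C$ and $B'=\alpha B+(1-\alpha)C$. Since $m_{B'}-m_{A'}=\alpha(m_B-m_A)$, we are done if $m_A\ne m_B$.

Otherwise let $S\subseteq S'$ be the supports of $m_A$ and $m_{A'}$. Put $d=s_B-s_A$, which vanishes outside $S$. Then $s_{B'}-s_{A'}=\alpha d$. If $d=0$, or if $S'$ lies in no member of $\mathcal J$, then $A'\sim B'$.

In the remaining case, $v^{S'}\cdot d$ is a positive multiple of $v^S\cdot d\ge0$. If it is positive, then $A'\prec B'$. If it is zero, then $\tau^S\cdot d\ge0$. Moreover $|S|\ge2$, because $d\ne0$ is orthogonal to the positive vector $v^S$. So $\tau^{S'}$ is either zero or comes from the same trade as $\tau^S$. In both cases $\tau^{S'}\cdot d\ge0$, and $A'\preceq B'$. ∎

**Example 12 (Five prompts).** Let $I=\mathbb Z/5\mathbb Z$ and $J_i=\{i,i+1,i+2\}$. For each $i$, a labeler reports

$$\delta(i,0)\prec\delta(i,1),\qquad D_{J_i}(1/3)\prec D_{J_i}(2/3),\qquad D_{J_i}(1,1,0)\sim D_{J_i}(0,0,1).$$

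No reward fits these data, but a consistent fit exists. In every consistent fit, $\kappa(i+1,i)=(1+\sqrt5)/2$.

**Proof.** A reward would give positive gains $w_i=r(i,1)-r(i,0)$ with $w_i+w_{i+1}=w_{i+2}$. Summing over $i$ shows that this is impossible. With $\theta=(1+\sqrt5)/2$, Lemma 11 gives a fit from the weights $(1,\theta,\theta^2)$ on each $J_i$ and no trades.

In any consistent fit, Lemma 10 gives $J_i$ a non-negative weight vector $(s_i,t_i,s_i+t_i)$, and $(s_{i+1},t_{i+1})$ is a positive multiple of $(t_i,s_i+t_i)$. So every $t_i$ is positive, and then so is every $s_i$. The rates $x_i=t_i/s_i$ satisfy $x_{i+1}=1+1/x_i$. Five steps give $x_i=(8x_i+5)/(5x_i+3)$, whose only positive solution is $\theta$. ∎

### 6.2 Universality

The next theorem answers (Q2).

**Theorem 13.** Let $g_1,\dots,g_l$ be integer polynomials such that

$$S=\{x\in(0,\infty)^k:\ g_1(x)\ge0,\dots,g_l(x)\ge0\}$$

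is compact, possibly empty. There is a 3-prompt dataset with distinguished prompts $n_1,d_1,\dots,n_k,d_k$ such that every consistent fit has exchange rates $\kappa(n_j,d_j)$, and

$$\big\{(\kappa(n_1,d_1),\dots,\kappa(n_k,d_k)):\ \preceq\text{ is a consistent fit}\big\}=S.$$

If $S\subseteq[1/2,2]^k$ and the $g_j$ arise from a fixed finite list of polynomials by substituting variables, then the dataset can be computed in polynomial time.

We start by simplifying the inequalities. A *simple system* is a finite list of constraints on positive real variables, not necessarily distinct, of the forms

$$xy=z,\qquad y\ge x+1,\qquad y\le x+1.$$

**Lemma 14.** For $S$ as in Theorem 13, there are an integer $R\ge2$ and a simple system in which $x_1,\dots,x_k$ all occur, with two properties. Every solution projects into $S$, and every point of $S$ extends to a solution with all values in $[1/R,R]$. Under the final hypothesis of Theorem 13, the system can be computed in polynomial time and $R$ depends only on the fixed list.

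The proof is in Appendix A.3.

**Proof (of Theorem 13).** Take the system and the integer $R$ from Lemma 14, and let $K=R^2+1$.

*Construction.* Give each variable $x$ two prompts $n_x,d_x$. Those of $x_1,\dots,x_k$ are the distinguished prompts. Give each constraint a batch $\{a,b,c\}$ of three new prompts. Some ordered pairs in this batch *carry* variables, as follows.

| Constraint | Pairs and the variables they carry | Trade |
|---|---|---|
| $xy=z$ | $(a,b)$: $x$; $\ (b,c)$: $y$; $\ (a,c)$: $z$ | none |
| $y\ge x+1$ | $(a,b)$: $x$; $\ (c,b)$: $y$ | $\{c\}\rhd\{a,b\}$ |
| $y\le x+1$ | $(a,b)$: $x$; $\ (c,b)$: $y$ | $\{a,b\}\rhd\{c\}$ |

A *wire* from a pair $(i,j)$ to a disjoint pair $(i',j')$ has two new prompts $f,h$ and four batches, each with one trade between single prompts.

| Batch | $\{i,j,f\}$ | $\{j,f,h\}$ | $\{f,h,i'\}$ | $\{h,i',j'\}$ |
|---|---|---|---|---|
| Trade | $f\rhd i$ | $j\rhd h$ | $i'\rhd f$ | $h\rhd j'$ |

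Whenever a pair carries $x$, add one wire from it to $(n_x,d_x)$ and a second wire in the opposite direction. Let $\mathcal J$ be the family of all constraint and wire batches. The dataset consists of:

- (D1) $D_J(1/3)\prec D_J(2/3)$ for every $J\in\mathcal J$;
- (D2) $D_{ij}(1/K,0)\prec D_{ij}(0,1)$ for every ordered pair of distinct prompts in a common member of $\mathcal J$;
- (D3) all the trades above.

It has linearly many comparisons in the size of the system.

*Every consistent fit gives a solution.* By (D1) and Lemma 10, each $J\in\mathcal J$ has a weight vector $w$. By (D2), $w_i\le Kw_j$ for all distinct $i,j\in J$. Thus $w_i\le K^2w_i$, so $w_i\ge0$. A zero entry would force all entries to vanish, so $w$ is positive. Therefore every pair in $J$ has the exchange rate $\kappa(i,j)=w_i/w_j$, which does not depend on $J$.

A trade $P\rhd Q$ inside $J$ gives $\sum_Pw_i\ge\sum_Qw_i$. The four batches of a wire therefore give, in order,

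$$\kappa(i,j)\le\kappa(f,j)\le\kappa(f,h)\le\kappa(i',h)\le\kappa(i',j').$$

Since wires run in both directions, every pair carrying $x$ has exchange rate $\kappa(n_x,d_x)$. Assign this value to $x$.

In a product batch, $(w_a/w_b)(w_b/w_c)=w_a/w_c$ gives $xy=z$. In an inequality batch, the trade gives $w_c\ge w_a+w_b$ or $w_c\le w_a+w_b$, and division by $w_b$ gives the constraint. So the exchange rates solve the system, and the distinguished rates form a point of $S$.

*Every point of $S$ gives a consistent fit.* Extend the point to a solution with values in $[1/R,R]$. Give $(a,b,c)$ the weights $(z,y,1)$ in a product batch and $(x,1,y)$ in an inequality batch. In the batches of a wire for $x$, give $i,f,i'$ weight $x$ and give $j,h,j'$ weight $1$. We check the hypotheses of Lemma 11.

- (G1) Constraint batches are disjoint. A pair containing a new prompt of a wire occurs only in that wire, where the weights agree. The only other pairs in the batches of a wire for $x$ are its two end pairs. These have ratio $x$ wherever they occur.
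- (G2) Wire trades compare equal weights. The other trades satisfy (G2) because the constraints hold.
- (G3) Constraint trades have disjoint supports. A wire trade is supported on a pair containing a new prompt of its wire, and this pair lies in the support of no other trade.

The resulting preorder satisfies (D3). All weights are positive, and all ratios within a batch are at most $R^2<K$, so (3) gives (D1) and (D2). It also gives $\kappa(n_x,d_x)=x$ for every variable. ∎

### 6.3 Two Prompts and Three

**Theorem 15.** Deciding whether a $k$-prompt dataset has a consistent fit is in P for $k\le2$, and is $\exists\mathbb R$-complete for every $k\ge3$.

**Proof.** *Three prompts.* Membership is Corollary 7. The solution set of an ETR-INV instance is a compact subset of a cube $[1/2,2]^m$. It is defined by the non-negativity of polynomials from the list

$$2x-1,\quad 2-x,\quad \pm(x-1),\quad\pm(x+y-z),\quad\pm(xy-1).$$

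In polynomial time, Theorem 13 produces a 3-prompt dataset that has a consistent fit exactly when this set is non-empty. This also completes the proof of Theorem 3.

*Two prompts.* We claim that a consistent fit exists if and only if some $\sigma\in\{-1,1\}^I$ has the following property:

$(*)$ For every batch $J$ with $|J|\le2$, there is $w\in\mathbb R^J$ such that $\sigma_iw_i>0$ for all $i\in J$, and $w\cdot(q-p)>0$ for every comparison $D_J(p)\prec D_J(q)$ in the dataset.

For each $J$, linear programming identifies which of its at most four sign patterns are allowed. Finding $\sigma$ is then an instance of 2-SAT, so the claim proves the theorem.

Suppose that $(*)$ holds. Interchange success and failure at the prompts with $\sigma_i=-1$. The weights become positive, and (G1) holds because no pair lies in two different batches of size at most two. Lemma 11, with no trades, gives a fit.

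Conversely, take a consistent fit, and interchange labels so that $\delta(i,0)\preceq\delta(i,1)$ for all $i$. We must find positive weights. By (1), no comparison in the dataset has $q\le p$ coordinatewise. Comparisons with $q\ge p$ are then satisfied by any positive weights.

On a batch $\{a,b\}$, each remaining comparison has $q-p$ equal to a positive multiple of $(1,-s)$ or of $(-1,s')$, where $s,s'>0$. Put

$$E_s=\delta(a,0)+s\,\delta(b,1),\qquad F_s=\delta(a,1)+s\,\delta(b,0).$$

A comparison of the first kind has the form $tE_s+c\prec tF_s+c$ with $t>0$ and $c\ge0$. By consistency and totality, $E_s\prec F_s$. Likewise, a comparison of the second kind gives $F_{s'}\prec E_{s'}$.

If $s\ge s'$, adding $s-s'$ times the comparison $\delta(b,0)\preceq\delta(b,1)$ to the latter gives $F_s\preceq E_s$, a contradiction. So there is $x>0$ above every such $s$ and below every such $s'$. The weights $(x,1)$ satisfy $(*)$. ∎

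### 6.4 Connection to Optimal Policies

These phenomena already affect a single choice between two actions. Given prompts $n,d$ and a number $t\in[0,1]$, let $e_t$ be the one-step environment in which action 1 yields $D_{nd}(1,0)$ and action 2 yields $D_{nd}(0,t)$.

**Corollary 16.** For every algebraic $\theta\in(0,1)$, there is a 3-prompt dataset that has a consistent fit and has the following property. Under every consistent fit, action 1 is the only optimal action in $e_t$ when $t<\theta$, and action 2 is the only one when $t>\theta$.

**Proof.** An integer polynomial equation and a rational isolating interval define the set $\{\theta\}$. Apply Theorem 13. In every fit, $(\theta,1)$ is a weight vector for $\{n,d\}$, and it gives the two actions the values $\theta$ and $t$. ∎

Rewards cannot force an irrational threshold in this way. If some reward fits a dataset then a rational reward does, and its threshold is rational.

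**Corollary 17 (Explaining a policy).** Consider a one-step environment with two actions and rational probabilities, together with a deterministic policy. It is $\exists\mathbb R$-complete to decide whether some total consistent preorder on distributions of the final observation makes the policy's action the only optimal one at every attainable initial observation.

**Proof.** The requirement is a list of strict comparisons, so Corollary 7 gives membership.

For hardness, take a 3-prompt dataset $A_j\prec B_j$, $1\le j\le m$, and add $m$ new observations to $X$. The environment starts uniformly on these. At the $j$th one, action 1 yields $B_j$ and action 2 yields $A_j$. The policy always takes action 1.

An explaining preorder restricts to a consistent fit. Conversely, a consistent fit extends to an explaining preorder by treating all new observations as one fixed member of $X$. ∎

The next problem remains hard even when the labeler is known to satisfy the axioms.

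**Corollary 18 (Certifying an action).** Consider a dataset and a one-step environment with one initial observation, two actions and rational probabilities. It is $\forall\mathbb R$-complete to decide whether action 1 is optimal under every consistent fit. Hardness holds for 3-prompt datasets that are guaranteed to have a consistent fit.

**Proof.** The answer is no exactly when the dataset still has a consistent fit after we add a strict preference for action 2. This gives membership.

For hardness, write an ETR-INV instance as $h_1(x)=\dots=h_l(x)=0$, where each $h_j$ is the difference of the two sides of an equation. On $[1/2,2]^k$ we have $|h_j|\le4$. Apply Theorem 13 to

$$S=\{(x,y)\in[1/2,2]^k\times[1,2]:\ 4(y-1)\pm h_j(x)\ge0\text{ for all }j\}.$$

This set contains points with $y=2$, so a consistent fit exists. It contains a point with $y=1$ exactly when the instance is solvable. Use the environment $e_1$ on the prompts $n_y,d_y$.

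If the instance is unsolvable, every fit has $\kappa(n_y,d_y)>1$, so action 1 is optimal.

If it is solvable, construct a fit from a point with $y=1$ as in Theorem 13, but add the trade $d_y\rhd n_y$ before applying Lemma 11. This trade compares equal weights, and its support shares at most one prompt with that of any other trade. The lemma therefore applies, and in the resulting fit action 2 is strictly better. ∎

## 7 Conclusion

Total consistent preorders keep the recursive structure of reward-based planning, but inference from data under this assumption is as hard as real algebra. Unless $\mathrm{NP}=\exists\mathbb R$, no exact test can work by guessing polynomially many bits and then solving a rational linear program of polynomial size.

These are worst-case results about exact fits. The hard instances use the fact that both sides of each comparison have exactly the same distribution of prompts. We have not determined the complexity when the probabilities in the data may be perturbed. It would also be useful to know which patterns of overlap between batches keep fitting tractable, since whoever collects the feedback can often choose that pattern.

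## A Missing Proofs

### A.1 Proof of Proposition 4

**Part (i).** The rewards that fit a dataset are the solutions of a system of weak and strict linear inequalities. Each expresses a total convex preorder with interpolation.

If there is no solution, Motzkin's theorem gives weights $\lambda_j\ge0$ on the comparisons $(A_j,B_j)$, positive on some strict comparison, with $\sum_j\lambda_jA_j=\sum_j\lambda_jB_j$. A convex preorder preserves strict preference under mixing, so a convex fit would rank these equal vectors strictly. Thus linear programming decides both versions.

**Part (ii).** Write $D\to D+\alpha(B-A)$ when $A\preceq B$ or $A\prec B$ is in the dataset, $\alpha\ge0$, and $D\ge\alpha A$ coordinatewise. Let $\to^*$ be the reflexive transitive closure on $\mathrm{Dist}(X)$.

Mixing a sequence of steps with a fixed distribution gives another such sequence, so $\to^*$ is a consistent preorder. It is contained in every consistent preorder that satisfies the data weakly. Hence a consistent preorder fits if and only if no strict comparison $A\prec B$ in the dataset has $B\to^*A$.

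After denominators are cleared in each pair $(A,B)$, the relation $\to$ is exactly the firing relation of a continuous Petri net. Reachability between rational markings of such a net, by finitely many firings of non-negative real amounts, is decidable in polynomial time (Fraca and Haddad, 2015; see also Blondin et al., 2016).

**Part (iii).** For disjoint $W,L\subseteq X$, give a distribution score $1$ if it is supported in $W$, score $-1$ if it is supported in $L$, and score $0$ otherwise. Call the induced total preorder a *three-level order*.

Mixing with a distribution of score $1$, $-1$ or $0$ changes a score $s$ to $\max(s,0)$, $\min(s,0)$ or $0$ respectively. These maps are monotone, so the order is consistent. It satisfies interpolation, because a proper mixture of distributions with scores $-1$ and $1$ has score $0$.

*Membership.* We show that every total consistent preorder with interpolation is either expressed by a reward or is a three-level order. An NP algorithm can then solve the linear program of part (i) or guess $W$ and $L$. Apply Lemma 9 with $Z=\mathrm{Dist}(X)$.

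Suppose first that it gives a function $u$, so that $u(A)<u(B)$ implies $A\prec B$. Assume for contradiction that $A\prec B$ and $u(A)=u(B)$, and choose $C$ with $u(C)\ne u(A)$. If $u(C)>u(B)$, then $A\prec B\prec C$. Every mixture of $A$ and $C$ either equals $A$ or is strictly better than $B$, contradicting interpolation. The case $u(C)<u(A)$ is symmetric. So $u$ expresses the preorder.

Otherwise all distributions with full support are equivalent to the uniform distribution $U$. There are no $A,B$ with $U\prec A\prec B$, since every mixture of $U$ and $B$ either equals $B$ or is equivalent to $U$. So at most one equivalence class lies above $U$.

Let $W=\{x:U\prec\delta(x)\}$. By (2), distributions supported in $W$ lie strictly above $U$. If instead $A(x)>0$ for some $x\notin W$, then for suitable $\alpha\in(0,1)$ and $C$,

$$A=\alpha\delta(x)+(1-\alpha)C\preceq\alpha U+(1-\alpha)C\sim U.$$

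So the distributions strictly above $U$ are exactly those supported in $W$. The symmetric argument below $U$ gives $L$, and the preorder is a three-level order.

*Hardness.* We reduce from monotone 3-SAT, in which each clause has only positive or only negative literals. This problem is NP-complete (Garey and Johnson, 1979). Use an outcome $o$ and two outcomes $a_v,b_v$ for each variable $v$, with the comparisons

- $\delta(a_v)\prec\delta(b_v)$ for each variable $v$;
- $\delta(o)\preceq\mathrm{Unif}\{a_v:v\in c\}$ for each positive clause $c$;
- $\mathrm{Unif}\{b_v:v\in c\}\preceq\delta(o)$ for each negative clause $c$.

Given a consistent fit, make $v$ true exactly when $\delta(o)\preceq\delta(a_v)$. By (2), each positive clause has a true variable. Also by (2), each negative clause has a variable with $\delta(a_v)\prec\delta(b_v)\preceq\delta(o)$, and this variable is false.

Conversely, given a satisfying assignment, the three-level order with $W=\{b_v:v\text{ true}\}$ and $L=\{a_v:v\text{ false}\}$ fits. ∎

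### A.2 Proof of Lemma 6

Let $\Gamma$ be the set of vectors $sA-tB$, where $A\in U$, $B\in\mathrm{Dist}(X)\setminus U$, and $s,t\ge0$ are not both zero. This set is convex. It omits $0$, since $sA=tB$ would force $s=t$ and $A=B$.

Start with $V_0=\mathbb R^X$. Given a subspace $V_j$ of dimension $n-j>0$, the convex set $\Gamma\cap V_j$ omits $0$. So some non-zero linear functional on $V_j$ is non-negative on it. Extend this functional to $\mathbb R^X$, make it row $j+1$ of $M$, and let $V_{j+1}$ be its kernel in $V_j$.

Since $V_n=\{0\}$, each $z\in\Gamma$ lies in $V_j\setminus V_{j+1}$ for some $j$, and then $Mz>_{\rm lex}0$. Apply this with $z=A$ for $A\in U$, and with $z=-B$ for $B\notin U$. ∎

### A.3 Proof of Lemma 14

The constraint $o\cdot o=o$ forces the positive variable $o$ to equal $1$. Add $o\cdot x_j=x_j$ so that every $x_j$ occurs. The equation $y=x+1$ is a pair of simple constraints. The equation $x+y=z$ is expressed, using new variables $t,t'$, by

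$$ty=x,\qquad t'=t+1,\qquad t'y=z.$$

Thus any non-zero polynomial with non-negative integer coefficients can be evaluated by a simple system. Every auxiliary variable is then a positive continuous function of $(x_1,\dots,x_k)\in(0,\infty)^k$.

Write $g_j=G_j-H_j-1$, where $G_j$ and $H_j$ are such polynomials. Evaluate both and impose $G_j\ge H_j+1$. The solutions project exactly onto $S$. Since $S$ is compact, all variables are bounded above and away from zero on it, which gives $R$.

Under the final hypothesis, evaluate each $g_j$ using a copy of one of finitely many fixed systems. The inputs lie in $[1/2,2]$, so a single $R$ serves all instances, and the number of constraints is $O(k+l)$. ∎
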